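\documentclass[prl,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\secret}{\sigma^m}
\begin{document}\frenchspacing

\title{The Energy Cost of Extreme Synergy and Secret Sharing in Pairwise Spin Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The random-energy model (REM) can share a secret optimally, but it needs interactions of every order. Here we determine how well pairwise interactions can do the same job. Divide any Ising model into a secret and a fixed number of blocks, and let $L\ge1$ bound its interaction energy per spin in units of the temperature. We prove that if, given the secret, every two blocks are within a small amount $\eps$ per spin of maximal entropy, then all the blocks together hold only $O(\eps\ln(L/\eps))$ nats per spin about the secret. The logarithm is attained: in the thermodynamic limit, a Hopfield model with reversed sign reproduces the entropy of every subsystem of the paramagnetic REM to within $O(1/\ln L)$ per spin. It follows that, for thresholds of at least three and shares as short as the secret, the least error per spin of a large pairwise secret-sharing scheme is of order $1/\ln L$. If the secret is shorter than the shares by a fixed factor, the error instead decays as a power of $L$.
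\end{abstract}
\maketitle

A group can know something that none of its members knows. Cryptographers arrange this on purpose. In a $(k,n)$ threshold scheme, $n$ parties each hold a share, any $k$ of them can recover a secret, and any $k-1$ learn nothing~\cite{shamir,blakley}. Ngampruetikorn and Schwab found that thermal equilibrium can arrange it too~\cite{ns}. Above its critical temperature, Derrida's random-energy model (REM)~\cite{derrida} on $N$ spins has, to leading order in $N$, the subsystem entropies
\begin{equation}\label{eq:rem}
S(\sigma_A)=\min(|A|,RN)\ln2,\qquad R=1-(T_c/T)^2 .
\end{equation}
Small sets of spins look like pure noise, while any $RN$ spins determine the rest. The REM is therefore a threshold scheme, and at a special point it is an optimal one, with shares no longer than the secret.

That work asked whether such extreme synergy can occur in natural systems. The REM leaves the question largely open, since it has $2^N$ independent parameters and couples all its spins at once. Most models of magnets, and many models of neural populations~\cite{schneidman}, couple spins only in pairs. Pairwise interactions can simulate any others with the help of auxiliary spins~\cite{cubitt}. But if every spin belongs to the secret or to a share, the auxiliary spins occupy space and can leak information.

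It is known that frustrated pairwise interactions produce some synergy~\cite{matsuda}, and conditions for this have been derived in Gaussian systems~\cite{caprioglio}. On the other hand, simulations indicate that pairwise fits underestimate synergy~\cite{liardi}. Behavior reminiscent of the REM appears in number partitioning at exponentially fine energy resolution~\cite{mertens,borgs} and in the all-or-nothing transition of sparse regression~\cite{reeves}. In coding theory, the density of a parity-check code limits how closely it can approach capacity~\cite{gallager,sason}. To our knowledge, no corresponding tradeoff between energy and secrecy has been established for Ising models.

In this Letter, we find that tradeoff. We first prove an inequality for arbitrary couplings and fields: when pairs of blocks are nearly uniform given the secret, synergy can amplify their entropy deficit by at most a logarithmic factor (Theorem~\ref{thm:bound}). We then show that a simple random model attains this logarithm and approximates Eq~\eqref{eq:rem} for all subsystems at once (Theorem~\ref{thm:hopfield}). Together these results show that optimal secret sharing with $k\ge3$ and error $\eps$ per spin costs an energy $e^{\Theta(1/\eps)}$ per spin in the thermodynamic limit (Theorem~\ref{thm:optimal}). Finally, we show that the cost is polynomial in $1/\eps$ once the secret is shorter than the shares by a fixed factor (Theorem~\ref{thm:short}).

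We measure energy in units of the temperature and entropy in nats. A pairwise model on $\sigma\in\{\pm1\}^N$ is a distribution
\begin{equation}\label{eq:ising}
P(\sigma)\propto\exp\Big[U(\sigma)+\sum_ih_i\sigma_i\Big],\qquad U(\sigma)=\sum_{i<j}J_{ij}\sigma_i\sigma_j .
\end{equation}
We say that it has \emph{strength} at most $L$ if $|U(\sigma)|\le LN$ for all $\sigma$. The fields, the signs of the couplings and the interaction graph are unrestricted. If we split the spins as $\sigma=(x,y)$, then
\begin{equation}\label{eq:linear}
P(x,y)=f(x)\,g(y)\,e^{V(x)\cdot y},\qquad \|V(x)\|_1\le LN ,
\end{equation}
where $f,g>0$ and $V(x)$ is the field that $x$ exerts on $y$. The bound on $V$ holds because $V(x)\cdot y=[U(x,y)-U(x,-y)]/2$.

For a collection $y$ of $r$ spins, we define the entropy \emph{deficit} $D(y|x)=r\ln2-S(y|x)$. It is nonnegative, obeys the chain rule and grows under further conditioning. Pinsker's inequality for each spin and subadditivity of entropy give
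\begin{equation}\label{eq:pinsker}
\E\,\big|\E[y|x]\big|^2\le2\sum_iD(y_i|x)\le2D(y|x),
\end{equation}
where $|\cdot|$ is the Euclidean norm. Our first result limits the information that $y$ can hold about $x$.

\begin{theorem}\label{thm:bound}
Let $x$ take finitely many values, let $y$ consist of at most $N$ spins divided into blocks $y^1,\dots,y^n$, and let Eq~\eqref{eq:linear} hold with $L\ge1$. Suppose that $D(y^a,y^b|x)\le\eps N$ for all blocks $a,b$ (a single block if $a=b$), where $0<\eps\le1/e$. Then, for an absolute constant $C$,
\begin{equation}\label{eq:main}
I(x;y)\le Cn^3\,\eps N\ln(L/\eps).
\end{equation}
\end{theorem}

The theorem holds at every $N$. It allows interactions of any order within $x$ and within $y$, and requires only that $x$ act on $y$ through fields. In particular, it applies to binary linear population codes~\cite{ma} with a stimulus $x$, provided the deficit condition holds.

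The idea is to reveal $V(x)$ at finer and finer resolution until $x$ and $y$ are nearly independent. If the steps revealed too much information, we could rearrange the joint distribution of $x$ and $y$ so as to lower the free energy, which is impossible in equilibrium. Removing correlations by Gaussian observations is the method of stochastic localization~\cite{eldan,elalaoui}. The relation between estimation error and correlation with a Gaussian vector that we use below is close to the Bayesian approach to majorizing measures~\cite{zadik,liuzadik}.

Call a random variable $W$ a \emph{label} if it is conditionally independent of $y$ given $x$. For a label, write $\tilde V(x)=V(x)-\E[V|W]$ and $\Gamma=\E[\tilde V(x)\cdot y]$. The equilibrium condition takes the following form.

\begin{lemma}\label{lem:gibbs}
Let $W$ be a label, and let $(W,x',y)$ be any triple in which $(W,x')$ and $(W,y)$ have the original laws of $(W,x)$ and $(W,y)$. Then
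\begin{equation}\label{eq:gibbs}
I(x;y|W)\le\Gamma,\qquad \E[\tilde V(x')\cdot y]\le\Gamma+I(x';y|W).
\end{equation}
\end{lemma}

\begin{proof}
By Eq~\eqref{eq:linear}, $\ln[P(y|x)/P(y|W)]$ equals $\tilde V(x)\cdot y$ plus a bounded function of $(W,x)$ and a bounded function of $(W,y)$. These two functions have the same means for both triples. The mean of the logarithm is $I(x;y|W)$ for the original triple. For the new triple it is at most $I(x';y|W)$, since relative entropy is nonnegative. Hence
\[
I(x;y|W)-\Gamma\le I(x';y|W)-\E[\tilde V(x')\cdot y].
\]
This gives the second inequality. Taking $x'$ independent of $y$ given $W$ gives the first.
\end{proof}

To build a good competitor $x'$, we need a source of Gaussian noise inside $y$. The distribution of $y$ may be far from uniform, but control of pairs of blocks is enough. Set $K=\sqrt{2\ln(1/\eps)}\ge1$.

\begin{lemma}\label{lem:gauss}
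Under the hypotheses of Theorem~\ref{thm:bound}, for every label $W$ the pair $(W,y)$ can be coupled to a standard Gaussian vector $G$, independent of $W$, so that
\begin{equation}\label{eq:gauss}
\E[y|G,W]=\E[y|W]+\frac{G}{nK}+\zeta,\qquad \E|\zeta|^2\le\frac{16\,n\eps N}{K^2}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\phi(G_i)$ be $G_i/K$ clipped to $[-1,1]$. Given $G$, draw independent signs $\omega_i$ with means $\phi(G_i)$. Then $\omega$ is uniform and independent of $W$.

We generate $y$ from $(\omega,W)$ by a sequential coupling in the manner of Marton~\cite{marton}. Pick a block $a$ uniformly at random and visit its spins in order. Let $\theta_i$ be the conditional mean of $y_i$, under the original law, given $W$ and the earlier spins of the block. Set $y_i=\omega_i$ with probability $1-|\theta_i|$, and $y_i=\operatorname{sign}\theta_i$ otherwise. Then draw the other blocks from their conditional law given $(W,y^a)$. For every $a$, the pair $(W,y)$ has its original law.

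By data processing, $D(y^a,y^b|W)\le\eps N$. The chain rule and Eq~\eqref{eq:pinsker} then give
\[
\sum_{i}\E\,\theta_i^2\le2\eps N,\qquad \E\,\big|\E[y^b|W,y^a]\big|^2\le2\eps N\quad(b\ne a).
\]
For $i$ in block $a$, the difference $\E[y_i|\omega,W,a]-\omega_i$ is a conditional mean of $\theta_i-|\theta_i|\omega_i$, so its mean square is at most $4\E\,\theta_i^2$. For $b\ne a$, $\E[y^b|\omega,W,a]$ is a conditional mean of $\E[y^b|W,y^a]$. Averaging over $a$ and using Jensen's inequality, we find
\[
\E[y|\omega,W]=\omega/n+\Delta(\omega,W),\qquad \E|\Delta|^2\le(2n+6)\eps N\le8n\eps N .
\]

Now expand $\Delta=\sum_A\Delta_A(W)\prod_{i\in A}\omega_i$, where $\Delta_\emptyset=\E[y|W]$. Averaging over $\omega$ given $G$ replaces each monomial by $\prod_{i\in A}\phi(G_i)$. These products are orthogonal and have mean square at most $K^{-2|A|}$. Therefore the terms with $A\neq\emptyset$ contribute a mean square of at most $8n\eps N/K^2$. Finally, since $\E(|G_i|-K)_+^2\le e^{-K^2/2}=\eps$, we have $\E|\phi(G)-G/K|^2\le\eps N/K^2$. The triangle inequality and $\sqrt8+1<4$ complete the proof.
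\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bound}]
Let $\Lambda=\lceil\log_2(L^2/\eps^4)\rceil$ and $s_j=2^{j-\Lambda}/(2nK)^2$ for $0\le j\le\Lambda$. Let $W_0$ be the vector $\sqrt{s_0}\,V$ with each coordinate rounded toward zero to an integer. For $j<\Lambda$, define the labels
\[
W_{j+1}=\big(W_j,\ \sqrt{s_j}\,V+G^{(j)}\big),
\]
where the $G^{(j)}$ are independent standard Gaussian vectors. Write
\[
\hat V_j=\E[V|W_j],\quad v_j=\E|V-\hat V_j|^2,\quad u_j=s_jv_j,\quad u=\sum_{j=0}^{\Lambda}u_j,\quad \Gamma_j=\E[(V-\hat V_j)\cdot y].
\]
The capacity bound for a Gaussian channel gives
\begin{equation}\label{eq:capacity}
I(x;W_{j+1}|W_j)\le u_j/2 .
\end{equation}

The first label carries little information. We have $\|\sqrt{s_0}V\|_1\le\eps^2N$, so both $\|W_0\|_1$ and $|\sqrt{s_0}V-W_0|^2$ are at most $\eps^2N$. Comparing the law of $W_0$ with the distribution proportional to $\eps^{\|w\|_1}$ on integer vectors $w$, we obtain
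\begin{equation}\label{eq:start}
u_0\le\eps^2N,\qquad S(W_0)\le\eps^2N\ln\frac1\eps+N\ln\frac{1+\eps}{1-\eps}\le3\eps N .
\end{equation}

We now bound $u$. Fix $j<\Lambda$ and take $(W_j,G,y)$ from Lemma~\ref{lem:gauss}. Draw $x^\circ$ from $P(x|W_j)$, conditionally independently of $(G,y)$. Set $O=\sqrt{s_j}\,V(x^\circ)+G$ and $W'=(W_j,O)$. Then draw $x'$ afresh from $P(x|W_{j+1}=W')$. Both $(x^\circ,W')$ and $(x',W')$ have the law of $(x,W_{j+1})$. Moreover, $x'$ is independent of $y$ given $W'$, so
\begin{equation}\label{eq:cost}
I(x';y|W_j)\le I(x';W'|W_j)\le u_j/2 .
\end{equation}
The competitor is correlated with $G$. Let $\hat V'=\E[V(x^\circ)|W']$. Since $G$ is independent of $(W_j,x^\circ)$, and $\E[\hat V'\cdot O]=\E[V(x^\circ)\cdot O]=\sqrt{s_j}\,\E|V|^2$, we have
\begin{equation}\label{eq:gain}
\E[\tilde V(x')\cdot G]=\E\big[\hat V'\cdot\big(O-\sqrt{s_j}\,V(x^\circ)\big)\big]=\sqrt{s_j}\,\big(\E|V|^2-\E|\hat V'|^2\big)=\sqrt{s_j}\,v_{j+1}.
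\end{equation}
The variable $x'$ is also independent of $y$ given $(G,W_j)$. We may thus replace $y$ by Eq~\eqref{eq:gauss} in $\E[\tilde V(x')\cdot y]$, and the Cauchy--Schwarz inequality yields
\[
\E[\tilde V(x')\cdot y]\ge\frac{\sqrt{s_j}\,v_{j+1}}{nK}-\frac{4\sqrt{n\eps Nv_j}}{K}.
\]
By Eqs~\eqref{eq:gibbs} and \eqref{eq:cost}, the left side is at most $\Gamma_j+u_j/2$. Multiplying by $2nK\sqrt{s_j}$, which is at most one, gives
\begin{equation}\label{eq:recursion}
u_{j+1}\le\frac{u_j}{2}+8\sqrt{n^3\eps Nu_j}+2nK\sqrt{s_j}\,\Gamma_j .
\end{equation}

We bound the last term over all scales together. Let $W_{\Lambda+1}=(W_\Lambda,x)$, so that $\hat V_{\Lambda+1}=V$. Put $\hat y_i=\E[y|W_i]$ and $\delta_i^2=\E|\hat y_{i+1}-\hat y_i|^2$. Martingale increments are orthogonal, so
\[
\sum_{i=0}^{\Lambda}\delta_i^2\le\E\,\big|\E[y|x]\big|^2\le2n\eps N,\qquad
\Gamma_j=\sum_{i=j}^{\Lambda}\E\big[(\hat V_{i+1}-\hat V_i)\cdot(\hat y_{i+1}-\hat y_i)\big]\le\sum_{i=j}^{\Lambda}\sqrt{v_i}\,\delta_i .
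\]
Summing a geometric series and applying the Cauchy--Schwarz inequality again,
\[
\sum_{j<\Lambda}\sqrt{s_j}\,\Gamma_j\le\frac{1}{1-2^{-1/2}}\sum_i\sqrt{u_i}\,\delta_i\le5\sqrt{n\eps Nu}.
\]
The sum of Eq~\eqref{eq:recursion} over $j<\Lambda$ now reads $u\le u_0+u/2+(8\sqrt\Lambda+10K)\sqrt{n^3\eps Nu}$. Hence
\begin{equation}\label{eq:u}
u\le4u_0+4(8\sqrt\Lambda+10K)^2\,n^3\eps N .
\end{equation}

At the last scale, Eq~\eqref{eq:gibbs} gives
\[
I(x;y|W_\Lambda)\le\Gamma_\Lambda\le\sqrt{v_\Lambda}\,\delta_\Lambda\le2nK\sqrt{2n\eps Nu}\le u+2K^2n^3\eps N .
\]
Combining this with Eqs~\eqref{eq:capacity} and \eqref{eq:start},
\[
I(x;y)\le I(x;W_\Lambda)+I(x;y|W_\Lambda)\le3\eps N+\tfrac32u+2K^2n^3\eps N .
\]
Both $\Lambda$ and $K^2$ are $O(\ln(L/\eps))$, so Eq~\eqref{eq:u} implies Eq~\eqref{eq:main}.
\end{proof}

We now turn to a model that attains this bound. The proof suggests using a few linear constraints, each enforced with high precision. Let $\Xi$ be a $p\times N$ matrix of independent $\mathcal N(0,1/N)$ entries, and set
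\begin{equation}\label{eq:hopfield}
P(\sigma)=e^{-\mathcal E(\sigma)}/Z,\qquad \mathcal E(\sigma)=\frac\lambda2|\Xi\sigma|^2 .
\end{equation}
This is the anti-Hopfield model~\cite{nokura}, here with $p$ Gaussian patterns. It is pairwise, has no fields, and does not depend on how the spins will be divided into shares.

\begin{theorem}\label{thm:hopfield}
For every $R\in(0,1)$ there are constants $\lambda_0$ and $C$ with the following property. Fix $\lambda\ge\lambda_0$, and let $p=\lceil\alpha N\rceil$ with $\alpha=2(1-R)\ln2/\ln\lambda$. With probability tending to one as $N\to\infty$, the model~\eqref{eq:hopfield} has strength at most $5\lambda$, and
\begin{equation}\label{eq:profile}
\big|S(\sigma_A)-\min(|A|,RN)\ln2\big|\le\frac{CN}{\ln\lambda}\qquad\text{for every set $A$ of spins.}
\end{equation}
\end{theorem}

\begin{proof}
Constants depend only on $R$, and we take $\lambda_0$ large, so that $\alpha$ is small. Let $\kappa=1-R$ and $Q=\lfloor\kappa N\rfloor$, and note that $2^{\kappa N}\le\lambda^{p/2}\le2^{\kappa N}\sqrt\lambda$. We write $H_2$ for the binary entropy and $\Xi_B$ for the columns of $\Xi$ in a set $B$. With high probability the operator norm satisfies $\|\Xi\|\le3$. Then $0\le\mathcal E\le9\lambda N/2$. Since $-U$ is $\mathcal E$ minus its uniform average, the strength is at most $5\lambda$.

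\emph{Step 1: the vectors $\Xi_B\sigma_B$ are well spread.} Put $c_0^2=\kappa/(16e^3)$ and $r=c_0\sqrt{p/\lambda}$. We claim that with high probability, for every $B$ of size $Q$, no ball of radius $r$ contains $\Xi_B\sigma_B$ for more than $e^p$ configurations $\sigma_B$. We adapt the linear-independence argument of list decoding~\cite{zyablov}.

Let $\nu=\lceil2/\alpha\rceil$, and consider an affine subspace of $\mathbb R^Q$ of dimension at most $\nu$. The projection of the cube $\{\pm1\}^Q$ onto it has a $1$-net of at most $(3\sqrt N)^\nu=e^{o(N)}$ points. Two vertices within distance $d$ of the subspace that share a net point differ in at most $(d+1)^2$ coordinates. By the entropy bound for Hamming balls, the number of vertices within distance $d$ is therefore at most
\begin{equation}\label{eq:count}
e^{QH_2(\alpha^2/\kappa)+o(N)}\le e^p\quad\text{for }d=\alpha\sqrt N,\qquad
e^{QH_2(1/4)+o(N)}\quad\text{for }d=\tfrac12\sqrt{\kappa N}.
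\end{equation}

If the claim fails for some $B$, the first bound lets us choose vertices $\sigma^{(0)},\dots,\sigma^{(\nu)}$ such that, for each $j\ge1$, $|\Xi_B(\sigma^{(j)}-\sigma^{(0)})|\le2r$ and $\sigma^{(j)}$ lies at a distance $d_j>\alpha\sqrt N$ from the affine hull of its predecessors. For a fixed sequence, $\Xi_B(\sigma^{(j)}-\sigma^{(0)})$ is Gaussian with variance $d_j^2/N$ per coordinate, conditionally on the images of the earlier differences. A ball of radius $2r$ in $\mathbb R^p$ has volume at most $(8\pi er^2/p)^{p/2}$. Thus the $j$th event has conditional probability at most
\[
2^{-Q}\big(4ec_0^2N/d_j^2\big)^{p/2}.
\]
We sum this over the choices of $\sigma^{(j)}$. The at most $2^Q$ choices with $d_j^2\ge\kappa N/4$ contribute at most $e^{-p}$. By Eq~\eqref{eq:count}, the others contribute at most $2^{-Q}\alpha^{-p}e^{QH_2(1/4)+o(N)}\le e^{-p}$. Summing also over $B$ and $\sigma^{(0)}$, the claim fails with probability at most $4^N(2e^{-p})^\nu$. This tends to zero because $p\nu\ge2N$.

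\emph{Step 2: upper bounds on partition functions.} It follows that for every set $B$ and every $z\in\mathbb R^p$,
\begin{equation}\label{eq:upper}
\ln\sum_{\sigma_B}e^{-\lambda|\Xi_B\sigma_B-z|^2/4}\le(|B|-Q)_+\ln2+Cp .
\end{equation}
For $|B|=Q$, tile $\mathbb R^p$ by cubes of side $2c_0/\sqrt\lambda$ with a corner at $z$. Each cube fits in a ball of radius $r$, so the sum is at most $e^p\big(2\sum_{j\ge0}e^{-c_0^2j^2}\big)^p$. For larger $B$, sum over the extra spins. For smaller $B$, add spins with fixed values and shift $z$.

\emph{Step 3: a lower bound on $Z$.} Gaussian integration gives $\E Z=2^N(1+\lambda)^{-p/2}$ and
\[
\frac{\E Z^2}{(\E Z)^2}=\E_q\Big[1-\frac{\lambda^2q^2}{(1+\lambda)^2}\Big]^{-p/2},
\]
where $q$ is the mean of $N$ independent uniform signs. Choose $q_0\in(0,1)$ with $H_2((1-q_0)/2)=(R/2)\ln2$. For $|q|\le q_0$ and small $\alpha$, the integrand is at most $e^{Nq^2/4}$, whose mean is at most $\sqrt2$. The event $|q|>q_0$ has probability at most $2^{1-N+RN/2}$. The integrand never exceeds $(1+\lambda)^{p/2}\le2^{\kappa N+p/2}\sqrt\lambda$, so this event contributes $o(1)$ when $\alpha<R$. By the Paley--Zygmund inequality, $Z\ge\E Z/2$ with probability at least $1/8$ for large $N$.

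On the convex set $\|\Xi\|\le3$, $\ln Z$ is a $3\lambda\sqrt N$-Lipschitz function of the standard Gaussian matrix $\sqrt N\,\Xi$. Gaussian concentration, applied to a Lipschitz extension, gives $\ln Z\ge\ln\E Z-o(N)$ with high probability. In particular,
\begin{equation}\label{eq:lower}
\ln Z\ge RN\ln2-p .
\end{equation}

\emph{Step 4: entropies.} Let $\bar{\mathcal E}\ge0$ be the mean energy, so that $S(\sigma)=\ln Z+\bar{\mathcal E}$. Let $B$ be the complement of $A$. The Gibbs variational inequality for each value of $\sigma_A$, together with Eq~\eqref{eq:upper}, gives
\begin{equation}\label{eq:cond}
S(\sigma_B|\sigma_A)-\bar{\mathcal E}/2\le(RN-|A|)_+\ln2+O(p).
\end{equation}
Taking $A$ empty and using Eq~\eqref{eq:lower}, we find $\bar{\mathcal E}=O(p)$ and $S(\sigma)=RN\ln2+O(p)$. For general $A$, Eq~\eqref{eq:cond} now gives
\[
S(\sigma_A)=S(\sigma)-S(\sigma_B|\sigma_A)\ge\min(|A|,RN)\ln2-O(p).
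\]
The matching upper bound follows from $S(\sigma_A)\le\min(|A|\ln2,S(\sigma))$.
\end{proof}

If $\lambda$ diverges slowly enough with $N$, we recover Eq~\eqref{eq:rem} up to $o(N)$. All the extensive information of the paramagnetic REM, and with it the secure region found in Ref~\cite{ns}, can thus be reproduced by pairwise interactions.

We can now find the cost of threshold schemes. Divide the system into a secret $\secret$ of $M$ spins and $n$ shares $\tau_1,\dots,\tau_n$ of $\ell\ge M$ spins each, so that $N=M+n\ell$. The \emph{error} of a model as a $(k,n)$ scheme is the least $\eps$ such that
\begin{equation}\label{eq:error}
D(\secret|\tau^{k-1})\le\eps N\qquad\text{and}\qquad S(\secret|\tau^k)\le\eps N
\end{equation}
for all sets $\tau^{k-1}$ of $k-1$ shares and $\tau^k$ of $k$ shares. The first condition says that the secret is nearly uniform even to a group below the threshold. The second says that a group at the threshold can nearly recover it. Let $\eps_N(L)$ be the infimum of the error over all pairwise models of strength at most $L$. The optimal point is $M=\ell$.

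\begin{theorem}\label{thm:optimal}
Fix $3\le k\le n$ and let $M=\ell$. There are positive constants $c$, $C$ and $L_0$, depending only on $k$ and $n$, such that for $L\ge L_0$,
\begin{equation}\label{eq:law}
\frac{c}{\ln L}\le\inf_N\eps_N(L)\le\limsup_{N\to\infty}\eps_N(L)\le\frac{C}{\ln L}.
\end{equation}
Likewise, for fixed $R\in(0,1)$, large $L$ and $N\to\infty$, the least error per spin with which a pairwise model of strength at most $L$ can satisfy Eq~\eqref{eq:rem} for all $A$ is of order $1/\ln L$, with constants depending on $R$.
\end{theorem}

\begin{proof}
Both upper bounds follow from Theorem~\ref{thm:hopfield} with $\lambda=L/5$. For Eq~\eqref{eq:law} we take $R=k/(n+1)$, so that any $k$ of the $n+1$ groups contain exactly $RN$ spins.

For the lower bound, consider a scheme with error $\eps$. If $\tau^{k-1}$ does not contain $\tau_a$, then
\[
S(\tau_a|\tau^{k-1})\ge S(\secret|\tau^{k-1})-S(\secret|\tau^{k-1},\tau_a)\ge\ell\ln2-2\eps N .
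\]
Thus $D(\tau_a,\tau_b)\le4\eps N$ for any two shares. As $k\ge3$, we also have $D(\secret|\tau_a,\tau_b)\le\eps N$. Therefore
\[
D(\tau_a,\tau_b|\secret)\le D(\tau_a,\tau_b,\secret)\le5\eps N,\qquad I(\secret;\tau_1,\dots,\tau_n)\ge M\ln2-2\eps N .
\]
Suppose that $5\eps\le\eta$, where $\eta=c'/\ln L$, $c'\le1/e$ and $L\ge e$. Theorem~\ref{thm:bound}, applied with $\eta$, gives
\[
\frac{\ln2}{n+1}-\eta\le Cn^3\eta\ln\frac L\eta\le Cn^3c'\Big(2+\ln\frac1{c'}\Big).
\]
This is false for small $c'$, which proves Eq~\eqref{eq:law}.

Now suppose that Eq~\eqref{eq:rem} holds within $\eta N$ for all $A$. Put $w=\min(R/3,1-R)$. Let $x$ consist of $\lfloor wN\rfloor$ spins, and divide the other spins $y$ into at most $\lceil2/w\rceil$ blocks no larger than $x$. Then $D(y^a,y^b|x)\le D(x,y^a,y^b)\le\eta N$, while $I(x;y)\ge\lfloor wN\rfloor\ln2-3\eta N$. The same contradiction arises unless $\eta\ge c/\ln L$.
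\end{proof}

So far the shares have been as short as possible. With a little extra room, the cost drops from exponential to polynomial, and it does so already in finite systems.

\begin{theorem}\label{thm:short}
Fix $2\le k\le n$. For all $M$, $\ell$ and $L\ge1$, we have $\eps_N(L)\ge(M/N)^3/(600\,n^2L^2)$. Conversely, for every $\rho\in(0,1)$ there are constants $C$ and $L_0$, depending on $k$, $n$ and $\rho$, such that
\begin{equation}\label{eq:poly}
\eps_N(L)\le C\,L^{-(1-\rho)/4}\qquad\text{whenever }L\ge L_0\text{ and }\log_2L\le M\le\rho\ell .
\end{equation}
\end{theorem}

\begin{proof}
For the lower bound, let $x$ be the secret, $y^a$ the $a$th share padded with zeros, and $J$ the matrix of couplings between the secret and the shares. By Eq~\eqref{eq:linear}, $x\cdot Jy\le LN$ for all sign vectors $x$ and $y$. Grothendieck's factorization theorem~\cite{pisier} then supplies probability vectors $\mu$ and $\mu'$ such that
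\[
\xi\cdot J\xi'\le2LN\Big(\sum_i\mu_i\xi_i^2\Big)^{1/2}\Big(\sum_j\mu_j'\xi_j'^2\Big)^{1/2}
\]
for all real vectors $\xi$ and $\xi'$. Let the label $W$ consist of the secret spins with $\mu_i>2/M$, of which there are at most $M/2$. The vector $\xi^a=\E[x|W,y^a]-\E[x|W]$ vanishes on those spins. By Eqs~\eqref{eq:pinsker} and \eqref{eq:error}, $\E|\xi^a|^2\le2D(x|y^a)\le2\eps N$. Writing $m=M/N$, we get
\[
\Gamma=\sum_a\E[\xi^a\cdot Jy^a]\le4nLN\sqrt{\eps/m}.
\]
Lemma~\ref{lem:gibbs} gives $M\ln2-2\eps N\le I(x;y)\le S(W)+\Gamma$. Hence $(m/2)\ln2\le2\eps+4nL\sqrt{\eps/m}$, which implies the lower bound.

For the upper bound, we write Shamir's scheme over the integers~\cite{rabin,damgard} as a quadratic energy. Constants now depend on $k$, $n$ and $\rho$. Consider one unit with $b$ secret spins and $d$ spins from each share, where $d-b$ is large. Read these spins as binary integers $z_0\in[0,2^b)$ and $z_1,\dots,z_n\in[-2^{d-1},2^{d-1})$. Let the energy be $\beta$ times the sum of squares of the $k$th finite differences of the sequence $(n!\,z_0,z_1,\dots,z_n)$. This energy is quadratic in the spins.

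The energy vanishes on the set $\Omega$ where this sequence lists the values at $0,1,\dots,n$ of a polynomial $F$ of degree less than $k$. Elsewhere it is at least $\beta$. With $\beta=[b+(n+1)d]\ln2$, the Gibbs distribution is within $2^{-d}$ in total variation of the uniform distribution on $\Omega$. Their entropies differ by $O(d2^{-d})$, so it suffices to analyze the latter.

On $\Omega$, any $k$ of the integers determine the others. In particular, $k$ shares determine the secret. Now fix a set $\mathcal T$ of $k-1$ shares. The polynomial
\[
\gamma(t)=n!\prod_{i\in\mathcal T}(1-t/i)
\]
has integer coefficients, and adding it to $F$ raises $z_0$ by one without changing the shares in $\mathcal T$. Call a point of $\Omega$ \emph{deep} if $|z_i|<2^{d-1}-2^b\max_{1\le j\le n}|\gamma(j)|$ for all $i\ge1$. If the shares in $\mathcal T$ agree with those of a deep point, then all $2^b$ secrets are compatible with them, each in exactly one way. The secret is then exactly uniform given these shares.

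Most points are deep. The polynomials $n!\,z_0+\sum_{j=1}^{k-1}a_jt^j$ with integers $|a_j|\le c2^d$ show that $|\Omega|\ge c'2^{b+(k-1)d}$. A point that is not deep is determined by $z_0$, one share within $O(2^b)$ of an end of its range, and $k-2$ other shares. So there are $O(2^{2b+(k-2)d})$ such points, a fraction $O(2^{b-d})$ of $\Omega$. For one unit, both quantities in Eq~\eqref{eq:error} are therefore $O(d\,2^{b-d})$, while the energy lies between $0$ and $O(d\,4^d)$.

Finally, let $b_0=\lfloor(\rho/4)\log_2(L/C_1)\rfloor$ for a large constant $C_1$. Cut the secret into pieces of lengths $b\in[b_0,2b_0]$, and give each piece an independent unit with $d=\lfloor b/\rho\rfloor$. These units use at most $M/\rho\le\ell$ spins of each share, and we leave the other spins free. Since $4^d\le L/C_1$, the strength is at most $L$. Since $2^{b-d}=O(L^{-(1-\rho)/4})$, adding the errors of the units gives Eq~\eqref{eq:poly}.
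\end{proof}

The difference between the two regimes is clearest when the strength grows as a power of $N$. If $M=\lfloor\rho\ell\rfloor$ and the power exceeds $4/(1-\rho)$, the total error $N\eps_N$ tends to zero. At the optimal point with $k\ge3$, the total error is at least of order $N/\ln N$, whatever the power.

To summarize, pairwise interactions suffice for the extreme synergy of the REM, and random couplings already produce it. However, reaching an accuracy $\eps$ per spin takes an energy per spin that is exponential in $1/\eps$, and no choice of couplings avoids this. The same cost applies to optimal secret sharing with $k\ge3$, whereas a secret shorter by any fixed factor costs only a power of $1/\eps$.

Three questions remain open. At the optimal point with $k=2$ and a prescribed partition, we know only that the error lies between the orders $L^{-2}$ and $1/\ln L$. We also do not know whether the logarithmic law survives when the secret couples to products of share spins. Finally, our results concern equilibrium information, and we have not addressed how long it takes to reach equilibrium or to decode the secret.

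\end{document}
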